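# Double Zeros of the Weight in Generalized L¹ Optimal Control: Testing Local Optimality Is coNP-Hard in Dimension Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single-input control-affine problems with running cost $|u\psi(x)|$, along normal extremals made of finitely many regular bang and zero control arcs, with regular switchings at points where $\psi\ne0$. The sufficient conditions of Chittaro and Poggiolini require the zeros of $\psi$ along the trajectory to be simple. We show what is lost when double zeros are allowed. In dimension three, for polynomial data and an unbounded number of arcs, deciding strong-local optimality is coNP-hard, even when the second-order test is conclusive. In the plane, the same test can be carried out from the first and second variations in polynomially many operations, provided that the two vector fields are independent at the switching points. We also construct a strict strong-local minimizer in dimension three, with five arcs and two double zeros, that belongs to no field of minimizing extremals.

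**Keywords** Optimal control · second variation · copositivity · computational complexity · fields of extremals

**Mathematics Subject Classification** 49K15 · 49K30 · 68Q17

## 1 Introduction

Costs that grow like the absolute value of the control are used to model fuel consumption and mechanical work [4, 6, 16]. Their minimizers tend to switch the control off on whole intervals, so that bang arcs alternate with *zero control arcs*. In the generalized $L^1$ problem the running cost is $|u\psi(x)|$, with a smooth weight $\psi$. Such a cost may also be nonsmooth in the state, at the points where $\psi$ vanishes.

Chittaro and Poggiolini [7] gave sufficient conditions for the strong-local optimality of a bang–zero–bang extremal of this problem, and indicated that they extend to more arcs. Their test is cheap: apart from sign conditions, it asks that one quadratic form in the switching times be positive definite. Their proof embeds the extremal in a field of minimizing extremals. Both facts are obtained under the hypothesis that the zeros of $\psi$ along the trajectory are simple.

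We ask whether these two features survive the mildest failure of that hypothesis. We allow double zeros and keep the other regularity conditions of [7]: the extremal is normal, the maximum condition is strict, and the finitely many switchings are regular and occur where $\psi\neq0$. We also take $\psi\ne0$ at the endpoints. In this class we prove the following.

- In $\mathbb R^3$, deciding strong-local optimality is coNP-hard. The data are polynomials with rational coefficients written in binary; their degree and the number of arcs grow with the input.
- In $\mathbb R^2$, if the two vector fields are independent at the switching points, the second-order test takes polynomially many operations once the first and second variations are given. In $\mathbb R^3$, for rational data, the same test is coNP-complete.
- In $\mathbb R^3$, with smooth data, five arcs and two double zeros suffice to produce a strict minimizer that lies in no field of minimizing extremals.

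The mechanism is that each double zero imposes a linear inequality on the variations of the switching times, so that the second variation has to be tested on a cone. This criterion is only a tool here, and its proof follows concentration arguments familiar from bang-bang theory [9, 15]. Our contribution is to find which forms and cones occur in low dimension, and what follows from this.

For costs that are smooth in the state, the tests of [3, 6, 15, 16] involve definiteness on a subspace, or conjugate points. Agrachev and Motta [2] have recently obtained conjugate point tests and fields for general piecewise regular extremals, again with a cost that is smooth in the state. Singular arcs of $L^1$ problems are treated in [1, 8]; the second of these papers allows a weight and retains the hypothesis of simple zeros.

That copositivity makes local optimality hard in mathematical programming is due to Murty and Kabadi [14], and our reduction adapts their idea. The difficulty here is to make it work with three state variables, one input and simple switchings. On the positive side, tridiagonal copositivity is polynomial [5], and so is box-constrained quadratic programming on forests [11]. Our planar algorithm must also handle an equality constraint involving all the variables, which comes from the fixed final time.

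Section 2 contains the problem, the assumptions and the second-order test. In Section 3 we relate the second variation to tridiagonal matrices. The main result is proved in Section 4, and the minimizer without a field is constructed in Section 5. Two technical proofs are left to the Appendices.

## 2 Statement of the Problem and Assumptions

### 2.1 Notations

Covectors are row vectors, $\|\cdot\|_1$ is the $L^1$ norm, and $[f,g]=Dg\,f-Df\,g$. For a symmetric matrix $A$ we write $A[z]=z^{\mathsf T}Az$, and for a vector $g$ we write $g^\perp=\{z:g\cdot z=0\}$. A *sign cone* is a product of factors, each equal to $\mathbb R$, $[0,\infty)$, $(-\infty,0]$ or $\{0\}$.

In statements about running time, rational numbers are written in binary and polynomials are given by their full lists of coefficients.

### 2.2 Statement of the Problem

Let $f_0,f_1$ be smooth vector fields and $\psi$ a smooth function on $\mathbb R^n$. For fixed $T>0$, the problem is

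$$
\begin{gathered}
\text{minimize } J(u)=\int_0^T|u(t)\psi(\xi(t))|\,dt\quad\text{subject to}\\
\dot\xi=f_0(\xi)+uf_1(\xi),\qquad |u|\le1,\qquad \xi(0)=x^0,\quad \xi(T)=x^f.
\end{gathered}\tag{1}
$$

A *normal extremal* is a pair $(\xi,\lambda)$, where $\xi$ is a trajectory with control $u$ and $\lambda$ is a Lipschitz covector, such that almost everywhere

$$
\begin{gathered}
\dot\lambda=-\lambda\, D(f_0+uf_1)(\xi)+|u|\,\sigma\, D\psi(\xi),\\
u(t)\in\operatorname*{argmax}_{|v|\le1}\big(v\,\lambda f_1(\xi)-|v\psi(\xi)|\big).
\end{gathered}\tag{2}
$$

Here $\sigma$ is measurable, $|\sigma|\le1$ and $\sigma\psi(\xi)=|\psi(\xi)|$.

We are given an admissible *reference pair* $(\hat\xi,\hat u)$ with $m\geq1$ switching times,
$$0=\hat\tau_0<\hat\tau_1<\dots<\hat\tau_m<\hat\tau_{m+1}=T.$$
On the arc $I_k=(\hat\tau_k,\hat\tau_{k+1})$ the control has a constant value $u_k\in\{-1,0,1\}$, and $u_k\ne u_{k-1}$. We put $h_k=f_0+u_kf_1$ and $\hat\psi=\psi\circ\hat\xi$.

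**Definition 2.1.** The trajectory $\hat\xi$ is a *strong-local minimizer* if $J(u)\ge J(\hat u)$ for all admissible pairs with $\xi$ uniformly close enough to $\hat\xi$. It has *quadratic growth* if, for some $c>0$, all such pairs satisfy $J(u)\ge J(\hat u)+c\|u-\hat u\|_1^2$. In that case it is a strict strong-local minimizer.

### 2.3 Assumptions

The numbering follows [7], where the first assumption admits simple zeros only.

**Assumption 1.** Every zero of $\hat\psi$ is simple or double.

**Assumption 2.** $\hat\psi(\hat\tau_k)\ne0$ for $k=0,\dots,m+1$.

**Assumption 3.** The reference pair lifts to a normal extremal $(\hat\xi,\hat\lambda)$.

The *switching function* is $\varphi=|\hat\lambda f_1(\hat\xi)|-|\hat\psi|$.

**Assumption 4.** The function $\varphi$ vanishes on $[0,T]$ only at $\hat\tau_1,\dots,\hat\tau_m$.

Thus $\varphi>0$ on bang arcs and $\varphi<0$ on zero control arcs, and the finitely many zeros of $\hat\psi$ lie inside bang arcs. By Assumption 2, one of $u_{k-1},u_k$ is zero; let $e=\pm1$ be the other. Near $\hat\tau_k$ we have $\varphi=e\hat\lambda f_1-\sigma\hat\psi$, with $\sigma$ constant and $|\hat u|=e\hat u$. Hence, by (2),

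$$
\dot\varphi=e\,\hat\lambda\,[f_0,f_1](\hat\xi)-\sigma\, D\psi\, f_0(\hat\xi),\tag{3}
$$

which is continuous.

**Assumption 5.** $\dot\varphi(\hat\tau_k)\ne0$ for $k=1,\dots,m$.

### 2.4 The Second Variation

Let $s_1,\dots,s_N$ be the double zeros of $\hat\psi$, and let $\sigma_j$ be the sign of $\hat\psi$ on both sides of $s_j$. Around each $s_j$ fix a small closed interval that lies inside its arc and contains no other zero. Put $\omega(t,x)=\sigma_j\psi(x)$ for $t$ in this interval, and $\omega(t,x)=|\psi(x)|$ for all other $t$. Define

$$
J_0(u)=\int_0^T|u|\,\omega(t,\xi)\,dt,\qquad \mathcal L(u)=J_0(u)-\hat\lambda(T)\xi(T).
$$

Then $J_0\le J$, with equality at $\hat u$.

For $\tau\in\mathbb R^m$ near $\hat\tau$, let $\xi_\tau$ be the trajectory from $x^0$ with control values $u_0,\dots,u_m$ and switching times $\tau$. Put
$$E(\tau)=\xi_\tau(T),\qquad \eta_\varepsilon(t)=D_\tau\xi_\tau(t)\big|_{\hat\tau}\,\varepsilon .$$
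The simple zeros move smoothly with $\tau$, so $J_0$ and $\mathcal L$ are smooth functions of $\tau$. The maximum principle gives $D\mathcal L(\hat\tau)=0$; see Appendix A. We set

$$
\begin{gathered}
Q(\varepsilon)=\tfrac12D^2\mathcal L(\hat\tau)[\varepsilon],\qquad V=\ker DE(\hat\tau),\\
b_j(\varepsilon)=\sigma_j\,D\psi(\hat\xi(s_j))\,\eta_\varepsilon(s_j),\qquad K=\{\varepsilon\in V: b_j(\varepsilon)\ge0\text{ for all }j\}.
\end{gathered}
$$

If $DE(\hat\tau)$ is onto, then $Q|_V$ is half the Hessian of $J_0$ on the manifold $\{E=x^f\}$, at a critical point. It can therefore be computed in any coordinates. The second-order test is the *cone condition*

$$
Q(\varepsilon)>0\qquad\text{for all }\varepsilon\in K\setminus\{0\}.\tag{4}
$$

**Proposition 2.1.** *Let Assumptions 1–5 hold.*

(i) *If (4) holds, then $\hat\xi$ is a strong-local minimizer with quadratic growth.*

(ii) *If $DE(\hat\tau)$ is onto and $Q$ takes a negative value on $K$, then $\hat\xi$ is not a strong-local minimizer.*

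The proof is in Appendix A.

*Remark 2.1.* If $N\le1$, condition (4) is positive definiteness on $V$, since $Q$ is even. The same is true for a bang–zero–bang extremal and any $N$, because $\eta_\varepsilon$ vanishes on the first and last arcs when $\varepsilon\in V$. The phenomena below thus need an interior bang arc and at least two double zeros.

By *second-order data* we mean the matrices of $Q$, $DE(\hat\tau)$, $b_j$ and $\varepsilon\mapsto\eta_\varepsilon(\hat\tau_k+)$, the vectors $h_k(\hat\xi(\hat\tau_k))$, and the index of the arc containing each $s_j$. To decide (4) from these data we use a variant of a classical argument on copositive matrices [10].

**Lemma 2.1.** *Let $Q$ be a quadratic form on a finite-dimensional space $V$, and let $K\subset V$ be defined by linear inequalities $b_j\ge0$. Suppose that $Q>0$ at every nonzero point of $K$ where some $b_j$ vanishes. Let $v\in V\setminus\{0\}$ satisfy $Q(v)\le0$. Then $Q>0$ on $K\setminus\{0\}$ if and only if neither $v$ nor $-v$ belongs to $K$.*

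*Proof.* Necessity is clear. Suppose that $\pm v\notin K$ and that $Q(\varepsilon)\le0$ for some nonzero $\varepsilon\in K$. Choose the sign of $v$ so that the polar form satisfies $Q(\varepsilon,v)\le0$. Then $Q\le0$ on the segment from $\varepsilon$ to $v$. This segment misses the origin, since $-v\notin K$. At its last point in $K$ some $b_j$ vanishes, a contradiction. $\square$

For each $S\subset\{1,\dots,N\}$, put $V_S=\{\varepsilon\in V: b_j(\varepsilon)=0,\ j\in S\}$. Gaussian elimination finds a nonzero $v_S\in V_S$ with $Q(v_S)\le0$, if there is one. Condition (4) fails if and only if $v_S\in K$ or $-v_S\in K$ for some $S$. Indeed, if it fails, apply the Lemma to $V_S$, where $S$ is maximal among the sets for which $K\cap V_S$ contains a nonzero vector with $Q\le0$.

Hence, in any dimension, (4) can be decided by $2^N$ eliminations, and for rational data this decision problem belongs to coNP.

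## 3 Tridiagonal Formulation

### 3.1 The Second Variation in the Plane

**Proposition 3.1.** *Let $n=2$, let Assumptions 1–5 hold, and let $f_0,f_1$ be independent at the switching points. Put*
$$z_k(\varepsilon)=\det\big(h_k(\hat\xi(\hat\tau_k)),\,\eta_\varepsilon(\hat\tau_k+)\big),\qquad k=1,\dots,m-1.$$
*There are a symmetric tridiagonal matrix $A$ and a vector $g$ such that $z$ maps $V$ isomorphically onto $g^\perp$ and $Q=A[z]$ on $V$. If $s_j\in I_k$, then $b_j|_V$ is a multiple of $z_k$, where $z_0=z_m=0$.*

*Proof.* Choose $\bar t_k\in I_k$ with $\hat\psi(\bar t_k)\neq0$, and a curve $\gamma_k$ transverse to $h_k$ with $\gamma_k(0)=\hat\xi(\bar t_k)$. The map
$$\Xi_k(t,z_k)=\exp\big((t-\bar t_k)h_k\big)(\gamma_k(z_k))$$
labels by $z_k$ the orbits of $h_k$ near the $k$-th arc. We scale the labels so that $\det(h_k,\partial_{z}\Xi_k)=1$ at $(\hat\tau_k,0)$.

The vectors $h_{k-1}$ and $h_k$ are independent at the $k$-th switching point. Therefore the equation
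$$\Xi_{k-1}(t_k^-,z_{k-1})=\Xi_k(t_k^+,z_k)$$
defines $t_k^\pm$, near $\hat\tau_k$, as smooth functions of $(z_{k-1},z_k)$. Taking $z_0=z_m=0$, we obtain for each small $z\in\mathbb R^{m-1}$ a broken orbit from $x^0$ to $x^f$, of duration
$$\mathcal T(z)=T+\sum_{k=1}^m(t_k^--t_k^+).$$
Its cost $J_0$ is
$$\mathcal C(z)=\sum_{k=0}^m|u_k|\int_{t_k^+}^{t_{k+1}^-}\omega\big(t,\Xi_k(t,z_k)\big)\,dt,\qquad t_0^+=0,\quad t^-_{m+1}=T.$$
The small shift of time on each arc is harmless, because the two expressions for $\omega$ agree near the times at which we pass from one to the other. Splitting the $k$-th integral at $\bar t_k$, we see that $\mathcal C$, like $\mathcal T$, is a sum of smooth functions of two consecutive labels. Both Hessians are tridiagonal.

Now let the final time $T'$ vary. The map $(\tau,T')\mapsto\xi_\tau(T')$ is a submersion, since its derivatives in $\tau_m$ and $T'$ are independent. Its level set through $(\hat\tau,T)$ thus has dimension $m-1$. The broken orbits parametrize this level set, because their labels can be recovered smoothly from $\tau$. In these coordinates, $V$ is $g^\perp$ with $g=D\mathcal T(0)$.

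Choose the constant $c$ so that $J_0-\hat\lambda(T)\xi_\tau(T')+cT'$ is critical at $(\hat\tau,T)$. On the level set this function equals $\mathcal C+c\mathcal T$, up to a constant. Hence $Q=A[z]$ on $V$, with $A=\frac12D^2(\mathcal C+c\mathcal T)(0)$.

Finally, on $I_k$ the vector $\eta_\varepsilon$ is $z_k\,\partial_z\Xi_k$ plus a multiple of $h_k$. This identifies the variation of the label with $z_k(\varepsilon)$. It also proves the claim on $b_j$, since $D\psi\,h_k=0$ at a double zero. $\square$

### 3.2 Construction of Three-Dimensional Problems

We use a double integrator with one additional state:

$$
\dot x_1=x_2,\quad \dot x_2=u,\quad \dot x_3=x_2W\big(x_1,\tfrac12x_2^2\big),\qquad \psi=x_2\Psi\big(x_1,\tfrac12x_2^2,x_3\big).\tag{5}
$$

Let $m$ be even, $x^0=(0,1,0)$, $\hat\tau_k=k$ and $T=m+1$. Take $u_k=0$ for even $k$ and $u_k=1$ for odd $k$, and let $x^f=\hat\xi(T)$. The speed $x_2$ is at least $1$ along $\hat\xi$, so $f_0$ and $f_1$ are independent there.

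Use the position $x=x_1$ as independent variable, and put $y=x_2^2/2$. The system and the cost become
$$y'=u,\qquad x_3'=W(x,y),\qquad t'=(2y)^{-1/2},\qquad J=\int|u\Psi|\,dx.$$
Let $X_k$ be the position at time $k$, for $k=0,\dots,m+1$. In this setting, hats denote reference values as functions of $x$.

We first describe the extremal lifts that we shall use. Suppose that $\hat\Psi\ge0$, with finitely many zeros. For the covector $p_x\,dx+p\,dy+p_3\,dx_3$, the Hamiltonian is $x_2(p_x+up+p_3W-|u\Psi|)$. Let $p>0$ and $p_3$ satisfy

$$
p'=\hat u\Psi_y-p_3W_y,\qquad p_3'=\hat u\Psi_{x_3},\qquad p(X_k)=\hat\Psi(X_k)\quad(1\le k\le m).\tag{6}
$$

Put $p_x=\hat u(\hat\Psi-p)-p_3\hat W$. This function is continuous, makes the Hamiltonian vanish, and satisfies $p_x'=\hat u\Psi_x-p_3W_x$. The adjoint equation in (2) therefore holds, and $\varphi=x_2(p-\hat\Psi)$. Consequently, Assumptions 3–5 hold if $p-\hat\Psi$ vanishes only at $X_1,\dots,X_m$, has simple zeros there, and is positive on the bang arcs.

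Next we describe the variations. Moving the switching times amounts to moving the switching positions to $X_k+e_k$. We take as coordinates $z_1,\dots,z_m$, where
$$z_0=0,\qquad z_k-z_{k-1}=(u_{k-1}-u_k)e_k.$$
Then $y-\hat y=z_k$ on the $k$-th arc, except within $O(|z|)$ of its ends.

Following the last arc to the plane $x=X_{m+1}$ turns $E$, by a local diffeomorphism, into the values of $(y,t,x_3)$ on that plane. Their differentials are

$$
z_m,\qquad -\sum_{k=1}^m\hat g_kz_k,\qquad \sum_{k=1}^m\hat w_kz_k,\tag{7}
$$

where
$$\hat g_k=\int_{X_k}^{X_{k+1}}(2\hat y)^{-3/2}\,dx,\qquad \hat w_k=\int_{X_k}^{X_{k+1}}W_y(x,\hat y)\,dx.$$
The numbers $\hat g_k=\int_{I_k}\hat x_2^{-2}\,dt$ are positive and rational. At a double zero, $d\psi=x_2\,d\Psi$ annihilates $h_k$. Thus $b_j$ is a positive multiple of the variation of $\Psi$ at fixed $x$.

**Proposition 3.2.** *Let $m\ge4$ be even, and let the following rational data, indexed by $1,\dots,m-1$, be given:*

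- *a symmetric tridiagonal matrix $A$ with all $A_{k-1,k}<0$;*
- *a vector $g$ with positive entries;*
- *a vector $w\ne0$ with $w_k=0$ for even $k$;*
- *signs $\varsigma_k=\pm1$ for odd $k$.*

*One can compute in polynomial time a problem (5) with polynomials $W$ and $\Psi$, together with its second-order data, all rational, with the following properties. Assumptions 1–5 hold, $N=m/2$, and $DE(\hat\tau)$ is onto. An isomorphism of $V$ onto $g^\perp\cap w^\perp$ carries $Q$ to $A$, and carries $K$ to*
$$K_0=\{z\in g^\perp\cap w^\perp:\ \varsigma_kz_k\ge0\text{ for odd }k\}.$$

*Proof.* A positive rescaling of each coordinate preserves the hypotheses, so we may assume $g_k=\hat g_k$. With $z_0=z_m=0$, write

$$
A[z]=\sum_{k=1}^m\kappa_k(z_k-z_{k-1})^2+\sum_{k=1}^{m-1}d_kz_k^2.\tag{8}
$$

Here $\kappa_1=\kappa_m=1$, the other coefficients are $\kappa_k=-A_{k-1,k}>0$, and $d_k=A_{kk}-\kappa_k-\kappa_{k+1}$. For odd $k$, let $S_k$ be the reference position at time $k+\frac12$.

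For polynomials $B,C,D,P$ in $x$, put
$$\Psi=P+B'y,\qquad \Theta=Py+\tfrac12B'y^2,\qquad G=C'y+D'y^2,\qquad W=G+\Theta_x,$$
$$q(x)=C(x)+2\int_0^xD'\hat y .$$
Thus $\Theta_y=\Psi$ and $q'=G_y(x,\hat y)$. In Appendix B we compute these polynomials in polynomial time so that, on $[0,X_{m+1}]$:

(a) $D(X_{k+1})-D(X_k)=d_k$ for $1\le k\le m-1$;

(b) $B(X_{k+1})-B(X_k)=-w_k$ and $B'(S_k)=\varsigma_k$ for odd $k$;

(c) $q$ vanishes exactly at $X_1,\dots,X_m$, is positive on the bang arcs, and satisfies $|q'(X_k)|=2\kappa_k$;

(d) $\hat\Psi$ has a double zero at each $S_k$ and is positive elsewhere; moreover $\hat\Psi(X_k)=1$ for $1\le k\le m$, and $\hat\Psi>|q|$ on the closed zero control arcs.

Since $W_y=G_y+\Psi_x$, the functions $p=q+\hat\Psi>0$ and $p_3=-1$ satisfy (6). By (c) and (d), Assumptions 1–5 hold.

We have $W_y=p'-\hat uB'$ along the reference, and $p(X_k)=1$ at the switchings. Hence (b) gives $\hat w_k=w_k$ for $1\le k\le m-1$. The vectors $g$ and $w$ are independent, so the three forms (7) are independent. Thus $DE(\hat\tau)$ is onto, and $V$ is given by $z_m=g\cdot z=w\cdot z=0$. The variation of $\Psi$ at $S_k$ is $\varsigma_kz_k$, which identifies $K$ with $K_0$.

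It remains to compute $Q$. On $\{E=x^f\}$ the integral of $W$ and the endpoint values of $\Theta$ are fixed. Therefore
$$J_0=\int\Psi\,y'\,dx=\text{const}-\int\Theta_x\,dx=\text{const}+\int G\,dx .$$
Whenever $z_m=0$, an integration by parts gives
$$\int\big(G(x,y)-G(x,\hat y)\big)dx=-\int q\,(u-\hat u)\,dx+\int D'(y-\hat y)^2dx.$$
By (c) and (a), the right-hand side is $\sum\kappa_ke_k^2+\sum d_kz_k^2+o(|z|^2)$. By (8), this is $A[z]+o(|z|^2)$.

Finally, on each arc $\xi_\tau(t)$ is a polynomial in $(\tau,t)$, and $J_0$ is a polynomial in $\tau$. Each entry of the second-order data is obtained by varying at most two switching times and integrating polynomials. These entries and $x^f$ are thus rational and computable in polynomial time. $\square$

## 4 Main Result

A *partition* of positive integers $a_0,\dots,a_r$ is a choice of signs $\theta_i=\pm1$ such that $a_0+\sum_{i=1}^r\theta_ia_i=0$. Deciding whether a partition exists is NP-complete [13].

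**Theorem 4.1.** *Consider reference pairs that satisfy Assumptions 1–5, with $f_0,f_1$ independent at the switching points.*

(i) *For $n=2$, condition (4) can be decided from the second-order data by a number of arithmetic operations and comparisons that is polynomial in $m+N$. For rational data, it can be decided in polynomial time.*

(ii) *For $n=3$, deciding (4) from rational second-order data is coNP-complete, and deciding strong-local optimality for polynomial problems is coNP-hard. More precisely, from $a_0,\dots,a_r$, $r\geq1$, one can compute in polynomial time a polynomial problem (5), with $m=4r+2$ and $N=2r+1$, and its second-order data, such that:*

- *if there is no partition, then (4) holds and $\hat\xi$ is a strict strong-local minimizer with quadratic growth;*
- *if there is a partition, then $Q$ takes a negative value on $K$ and $\hat\xi$ is not a strong-local minimizer.*

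By Section 3, the difference between the two dimensions is the difference between one and two equality constraints. We therefore need the following statement about matrices.

**Theorem 4.2.**

(i) *Given a symmetric tridiagonal matrix $A$, a vector $g$ and a sign cone $\mathcal O$, one can decide whether $A[z]>0$ for all nonzero $z\in\mathcal O\cap g^\perp$ by polynomially many arithmetic operations and comparisons. For rational data, this takes polynomial time.*

(ii) *From $a_0,\dots,a_r$ one can compute in polynomial time data $A,g,w,\varsigma$ as in Proposition 3.2, with $m=4r+2$, such that $A$ is positive on $K_0\setminus\{0\}$ if there is no partition, and takes a negative value on $K_0$ otherwise.*

*Proof (of Theorem 4.1).* For $n=2$, the second-order data determine the map $z$ of Proposition 3.1. We find $g$, a tridiagonal $A$ with $A[z]=Q$ on $V$, and the factors relating the $b_j$ to the coordinates of $z$, by solving linear systems. These systems are solvable by that proposition. The inequalities $b_j\ge0$ define a sign cone, so Theorem 4.2(i) applies.

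For $n=3$, combine Theorem 4.2(ii) with Propositions 3.2 and 2.1. Membership in coNP was shown after Lemma 2.1. $\square$

*Proof (of Theorem 4.2).* (i) Delete the coordinates whose factor in $\mathcal O$ is $\{0\}$; the matrix stays tridiagonal. Call an index *constrained* if its factor is a half-line.

For an interval $I$ of indices, let $\mathbb R^I$ be the space of vectors supported in $I$, and put $\mathcal O_I=\mathcal O\cap\mathbb R^I$. Call $I$ *good* if $A$ is positive on $(\mathcal O_I\cap g^\perp)\setminus\{0\}$. For a good interval, put
$$\mu_I(c)=\inf\{A[z]: z\in\mathcal O_I,\ g\cdot z=c\},$$
with $\inf\emptyset=+\infty$. If the set is nonempty, the infimum is attained, because $A$ is positive on all its nonzero recession directions. We have $\mu_I(0)=0$ and $\mu_I(\pm c)=c^2\mu_I(\pm1)$ for $c>0$.

We examine the intervals in order of increasing length, starting from the empty one. For each we decide whether it is good and compute $\mu_I(\pm1)$. If some interval is not good, we stop and answer no. We may thus assume that all proper subintervals of $I$ are good.

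*Deciding whether $I$ is good.* A constrained index $k\in I$ splits $I\setminus\{k\}$ into two intervals $I'$ and $I''$. A vector of $\mathcal O_I$ with $z_k=0$ splits accordingly, and $A[z]=A[z']+A[z'']$. Hence $A$ is positive on all such nonzero vectors in $g^\perp$ if and only if
$$\mu_{I'}(1)+\mu_{I''}(-1)>0\qquad\text{and}\qquad\mu_{I'}(-1)+\mu_{I''}(1)>0 .$$
If this fails for some $k$, then $I$ is not good.

Otherwise, apply Gaussian elimination to $A$ on $\mathbb R^I\cap g^\perp$. If $A$ is positive definite there, then $I$ is good. If not, we obtain $v\ne0$ in this space with $A[v]\le0$. By Lemma 2.1, $I$ is then good exactly when neither $v$ nor $-v$ lies in $\mathcal O_I$.

*Computing $\mu_I(\pm1)$.* Let $I$ be good and the value finite. Choose a minimizer $z$ whose set $Z$ of vanishing constrained coordinates in $I$ is maximal. Let $L$ be the space of vectors supported in $I\setminus Z$. Then $z$ is a local minimizer on $L\cap\{g\cdot z=\pm1\}$, so $A$ is positive semidefinite on $L\cap g^\perp$.

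It is in fact definite there. A null vector $v\neq0$ would make $A$ constant on the line $z+\mathbb Rv$. By the maximality of $Z$, all constrained coordinates of $v$ would then vanish. This gives $v\in\mathcal O_I$, contrary to $I$ being good. Thus $z$ is determined by a nonsingular linear system built from $A$ and $g$.

It follows that $\mu_I(\pm1)$ is the least of the following candidates, or $+\infty$ if there is none:

- for each constrained $k\in I$, the minimum over $c\in\mathbb R$ of $\mu_{I'}(c)+\mu_{I''}(\pm1-c)$, a function that is quadratic or infinite on each of three intervals;
- the minimum of $A$ on $\mathbb R^I\cap\{g\cdot z=\pm1\}$, provided that $A$ is positive definite on $\mathbb R^I\cap g^\perp$ and that the minimizer exists and lies in $\mathcal O_I$.

There are quadratically many intervals, and each requires polynomially many operations. For rational data, the finite values $\mu_I(\pm1)$ have polynomial bit size, by Cramer's rule applied to the linear system above. The running time is therefore polynomial.

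(ii) Write the vectors of $\mathbb R^{4r+1}$ as
$$z=(\alpha_1,\gamma_1,-\beta_1,\nu_1,\ \dots,\ \alpha_r,\gamma_r,-\beta_r,\nu_r,\ s).$$
Impose $\alpha_i,\beta_i,s\ge0$, which are sign conditions on the odd coordinates. Define
$$g\cdot z=\sum_{i=1}^r\big(a_i(\alpha_i+\gamma_i-\beta_i)+\nu_i\big)+2a_0s,\qquad w\cdot z=\sum_{i=1}^r(\alpha_i+\beta_i)-rs,$$
$$A_0[z]=\sum_{i=1}^r\Big(2(\gamma_i-\alpha_i+\beta_i)^2+(\alpha_i+\beta_i)^2+2\alpha_i\beta_i+\nu_i^2\Big)-rs^2 .$$
The products $\alpha_i\beta_i$ cancel, and the only remaining mixed terms are $-4\alpha_i\gamma_i$ and $-4\gamma_i(-\beta_i)$. So $A_0$ is tridiagonal, with nonpositive off-diagonal entries. On $K_0$, the equation $w\cdot z=0$ gives

$$
A_0[z]=\sum_{i=1}^r\Big(2(\gamma_i-\alpha_i+\beta_i)^2+(\alpha_i+\beta_i-s)^2+2\alpha_i\beta_i+\nu_i^2\Big),\tag{9}
$$

a sum of nonnegative terms.

If $(\theta_i)$ is a partition, take $s=1$, $\alpha_i=(1+\theta_i)/2$, $\beta_i=(1-\theta_i)/2$, $\gamma_i=\theta_i$ and $\nu_i=0$. This is a nonzero point of $K_0$ at which $A_0$ vanishes.

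Suppose now that there is no partition. Let $z\in K_0$, and put $R=\sqrt{A_0[z]}$ and $a=a_0+\dots+a_r$. By (9), each of the numbers
$$|\gamma_i-\alpha_i+\beta_i|,\qquad|\alpha_i+\beta_i-s|,\qquad\min(\alpha_i,\beta_i),\qquad|\nu_i|$$
is at most $R$. Put $\theta_i=1$ if $\alpha_i\ge\beta_i$, and $\theta_i=-1$ otherwise. Then
$$|\alpha_i-\beta_i-\theta_is|\le3R,\qquad|\gamma_i-\theta_is|\le4R.$$
The integer $a_0+\sum\theta_ia_i$ is nonzero, so the equation $g\cdot z=0$ yields
$$2s\le2s\,\Big|a_0+\sum_{i=1}^r\theta_ia_i\Big|\le7aR+rR\le8aR .$$
Every coordinate of $z$ is therefore at most $s+4R\le8aR$ in absolute value. Thus $A_0[z]\ge c_0|z|^2$ on $K_0$, where $c_0=1/\big(64(4r+1)a^2\big)$.

Finally, with $z_0=z_{4r+2}=0$, put
$$A[z]=A_0[z]-\frac{c_0}{8}\sum_{k=0}^{4r+1}(z_k+z_{k+1})^2 .$$
The subtracted form is positive definite and at most $c_0|z|^2/2$. Subtracting it makes all the entries $A_{k-1,k}$ negative. Hence $A$ has the required properties in both cases. $\square$

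*Remark 4.1.* Unless P = NP, every sufficient condition that can be checked in polynomial time misses some of these minimizers with quadratic growth. Unless NP = coNP, the same holds for conditions that may use a certificate of polynomial size.

*Remark 4.2.* The exponential dependence on $N$ in Section 2.4 is also unavoidable, under the exponential time hypothesis. The standard reduction from 3-SAT to the partition problem uses a number of integers that is linear in the number of variables and clauses. By [12] and Theorem 4.1, that hypothesis excludes a running time of $2^{o(N)}$ times a polynomial in the input size, already for $n=3$.

## 5 An Example

The Hamiltonian approach of [3, 7] transports a Lagrangian manifold by the maximized flow and proves that it projects invertibly. The resulting comparison of costs applies to every extremal issuing from this manifold. The approach thus produces the following object.

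**Definition 5.1.** A *field of minimizers* around $(\hat\xi,\hat\lambda)$ is a family of normal extremals $(\xi^x,\lambda^x)$, indexed by $x$ near $x^0$, such that:

- the family is continuous in the uniform norm and equals $(\hat\xi,\hat\lambda)$ at $x=x^0$;
- for each $t$, the map $x\mapsto\xi^x(t)$ is a homeomorphism onto a neighborhood of $\hat\xi(t)$;
- each $\xi^x$ is a strong-local minimizer between its own endpoints.

**Theorem 5.1.** *There is a smooth problem (1) in $\mathbb R^3$, with a reference pair satisfying Assumptions 1–5 and with $m=4$ and $N=2$, such that $\hat\xi$ is a strict strong-local minimizer with quadratic growth, its normal lift is unique, and there is no field of minimizers around this lift.*

*Proof.* Take (5) with $m=4$ and $W=y$. Then
$$(X_0,\dots,X_5)=\big(0,1,\tfrac52,\tfrac92,7,10\big).$$
Choose a smooth function $P\ge0$ whose only zeros are double zeros at $\frac32$ and $2$. We require that $1-P$ vanish exactly at $X_1,\dots,X_4$, with simple zeros, and be positive on the two bang arcs. Choose also a smooth $\rho\ge0$, supported in $(1,\frac52)$, with $\rho''(\frac32)<0<\rho''(2)$. For a constant $M$, put
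$$\Psi=P(x)-\rho''(x)\big(x_3-\hat x_3(x)\big)-M\rho(x)\big(y-\hat y(x)\big)^2 .$$
This function is smooth, because $\hat y$ and $\hat x_3$ are polynomials on $(1,\frac52)$.

*Assumptions 1–5.* We have $\hat\Psi=P$, and (6) is solved by $p=1+\rho$ and $p_3=-\rho'$. The function $p-\hat\Psi=1+\rho-P$ has the required zeros and signs. The assumptions therefore hold for every $M$.

*Optimality.* The ratio $\hat g_k/\hat w_k$ is the mean of $\hat x_2^{-3}$ over $[X_k,X_{k+1}]$. It equals $\frac18$ for $k=2$ and is smaller for $k=3$. By (7), $DE(\hat\tau)$ is onto and $V$ is a line on which $z_1$ does not vanish identically. The normal lift is unique, since $DJ_0(\hat\tau)=\hat\lambda(T)DE(\hat\tau)$ determines $\hat\lambda(T)$.

On the first bang arc, the variation of $x_3$ at position $x$ is $(x-1)z_1$. Thus $b_1$ is a positive multiple of $z_1$, and $b_2$ is a negative one. It follows that $K=\{0\}$, and Proposition 2.1(i) gives quadratic growth.

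The constant $M$ contributes $-Mz_1^2\int\rho$ to $Q$. We fix it so large that $Q<0$ on $V\setminus\{0\}$.

*Absence of a field.* Consider a normal extremal uniformly close to $(\hat\xi,\hat\lambda)$. Away from the times $\hat\tau_k$ it has the same control as the reference, by Assumption 4. Near $\hat\tau_k$ its control is nonnegative, so (3) holds for it, and its switching function has exactly one zero, which is simple. It therefore has the same five arcs, with nearby switching times.

Let $t_*$ be the time at which the reference position is $\frac74$. For small $\delta>0$, let $\zeta_\delta$ be the point obtained from $\hat\xi(t_*)$ by lowering $y$ by $\delta$. If the extremal is at $\zeta_\delta$ at time $t_*$, then on the support of $\rho$ it satisfies
$$y=\hat y-\delta,\qquad x_3=\hat x_3-\delta\big(x-\tfrac74\big).$$
Along this extremal, therefore,
$$\Psi=P(x)+\delta\rho''(x)\big(x-\tfrac74\big)-M\delta^2\rho(x).$$
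The coefficient of $\delta$ is positive at both zeros of $P$. Hence, for small $\delta$, the weight is positive along the whole trajectory.

This extremal satisfies Assumptions 1–5 with no zeros at all, so its cone $K$ is its whole space $V$. For it, as for the reference, $J_0=\int u\psi\,dt$ near the given switching times. Its forms $Q$ and $DE$ thus depend continuously on the initial point, the switching times and the final covector. Consequently $DE$ is onto and $Q$ is negative on $V\setminus\{0\}$. By Proposition 2.1(ii), the extremal is not a strong-local minimizer.

A field of minimizers would contain extremals through $\zeta_\delta$ at time $t_*$ that converge to $(\hat\xi,\hat\lambda)$ as $\delta\to0$. This is a contradiction. $\square$

## 6 Conclusions

Under Assumptions 1–5, a finite-dimensional second-order test remains available when the weight has double zeros. In dimension three, however, the test becomes coNP-complete, and a minimizer that passes it need not lie in a field of minimizers. In the plane the test stays polynomial, provided that the vector fields are independent at the switching points.

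The reduction uses coefficients of large bit size, so we do not claim hardness in the strong sense. We have also not treated weights that vanish at a switching point, or planar systems whose fields are collinear at one.

## Appendices

### A The Cone Condition: Proof of Proposition 2.1

Let $(\xi,u)$ be a trajectory–control pair starting at $x^0$. Put $\Delta=\xi-\hat\xi$, and suppose that its uniform norm $\|\Delta\|$ is small. Let
$$H(x,v)=\hat\lambda(t)(f_0+vf_1)(x)-|v|\,\omega(t,x),$$
where the argument $t$ is omitted. Integrating the derivative of $\hat\lambda\Delta$ and using (2), we obtain

$$
\mathcal L(u)-\mathcal L(\hat u)=\Gamma-R_1-R_2,\tag{10}
$$

where

$$
\begin{aligned}
\Gamma&=\int_0^T\big(H(\hat\xi,\hat u)-H(\hat\xi,u)\big)\,dt,\\
R_1&=\int_0^T\big(H(\xi,\hat u)-H(\hat\xi,\hat u)-H_x(\hat\xi,\hat u)\Delta\big)\,dt,\\
R_2&=\int_0^T\big(H(\xi,u)-H(\xi,\hat u)-H(\hat\xi,u)+H(\hat\xi,\hat u)\big)\,dt .
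\end{aligned}
$$

*Step 1: bounds.* The integrand of $\Gamma$ is at least $|\varphi|\,|u-\hat u|$. Near $\hat\tau_k$, with $e$ as in (3) and $\tilde u=e\max(eu,0)$, it equals

$$
|\varphi|\,|\tilde u-\hat u|+\big(|\hat\lambda f_1|+|\hat\psi|\big)\,|u-\tilde u|.\tag{11}
$$

By Assumptions 4 and 5, $|\varphi(t)|$ is at least a positive multiple of the distance from $t$ to the switching times. Since $|u-\hat u|\le2$, there is $c>0$ such that

$$
\Gamma\ge c\,\|u-\hat u\|_1^2.\tag{12}
$$

Put $\sigma=\operatorname{sgn}\hat\psi$, and let $H^0(x)=\hat\lambda(f_0+\hat uf_1)(x)-|\hat u|\sigma\psi(x)$, which is smooth in $x$. Then $H(x,\hat u)=H^0(x)-|\hat u|(\omega-\sigma\psi)$. At $x=\xi(t)$, the last term vanishes except within $O(\|\Delta\|)$ of the simple zeros, where it is $O(\|\Delta\|)$. Hence $R_1=O(\|\Delta\|^2)$. Gronwall's inequality and the Lipschitz continuity of $\omega$ in $x$ now give

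$$
\|\Delta\|=O(\|u-\hat u\|_1),\qquad |R_1|+|R_2|=O\big(\|\Delta\|\,\|u-\hat u\|_1\big).\tag{13}
$$

*Step 2: limits.* Consider a sequence of controls and of numbers $\delta\to0^+$ such that $\Gamma=O(\delta^2)$ and

$$
\frac1\delta\int_{U_k}(u-\hat u)\,dt\to(u_{k-1}-u_k)\varepsilon_k,\qquad U_k=[\hat\tau_k-\sqrt\delta,\hat\tau_k+\sqrt\delta].\tag{14}
$$

By (12), $\|u-\hat u\|_1=O(\delta)$. The integral of $|u-\hat u|$ outside the $U_k$ is $O(\delta^{3/2})$. By (11), $\int_{U_k}|u-\tilde u|\,dt=O(\delta^2)$.

Let $\Phi$ be the transition matrix of the system linearized along the reference. Variation of constants gives
$$\Delta(t)=\int_0^t\Phi(t,s)f_1(\hat\xi(s))(u-\hat u)(s)\,ds+O(\delta^2).$$
Thus $\Delta/\delta-\eta_\varepsilon\to0$ uniformly outside the $U_k$. On $U_k$ we have, uniformly,
$$\frac{\Delta(t)}\delta=\eta_\varepsilon(\hat\tau_k-)+\chi_k(t)f_1(\hat\xi(\hat\tau_k))+o(1),\qquad \chi_k(t)=\frac1\delta\int_{\hat\tau_k-\sqrt\delta}^t(u-\hat u).$$
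Apply Taylor's formula to $H^0$, and rescale time by $\delta$ near each simple zero $s$ of $\hat\psi$. This gives
$$\frac{R_1}{\delta^2}\to\frac12\int_0^TH^0_{xx}(\hat\xi)[\eta_\varepsilon]\,dt-\sum_s\frac{\big(D\psi(\hat\xi(s))\,\eta_\varepsilon(s)\big)^2}{|\hat\psi'(s)|}.$$

The part of $R_2$ outside the $U_k$ is $o(\delta^2)$. On $U_k$ we may replace $|u|-|\hat u|$ by $e(u-\hat u)$, with an error $O(\delta^3)$. Let $\ell_k$ be the value of $\hat\lambda Df_1-e\sigma D\psi$ at $\hat\tau_k$. The contribution of $U_k$ to $R_2/\delta^2$ is then
$$\int_{U_k}\dot\chi_k\;\ell_k\big(\eta_\varepsilon(\hat\tau_k-)+\chi_kf_1(\hat\xi(\hat\tau_k))\big)\,dt+o(1).$$
The integrand is an exact derivative, so its limit is determined by (14). We conclude that $(R_1+R_2)/\delta^2$ tends to a quadratic form $\mathcal R(\varepsilon)$ that does not depend on the sequence.

On $U_k$, the function $(\tilde u-\hat u)/(u_{k-1}-u_k)$ takes values in $[-1,0]$ before $\hat\tau_k$ and in $[0,1]$ after it. Its integral is $\delta\varepsilon_k+o(\delta)$. Therefore
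$$\int_{U_k}|t-\hat\tau_k|\,|\tilde u-\hat u|\,dt\ge\tfrac12\delta^2\varepsilon_k^2+o(\delta^2),$$
and (11) gives
$$\liminf\frac\Gamma{\delta^2}\ge\frac12\sum_{k=1}^m|\dot\varphi(\hat\tau_k)|\,\varepsilon_k^2 .$$
For the controls with switching times $\hat\tau+\delta\varepsilon$, the limit exists and equality holds. By (10), this shows that $D\mathcal L(\hat\tau)=0$ and that $Q(\varepsilon)=\frac12\sum|\dot\varphi(\hat\tau_k)|\varepsilon_k^2-\mathcal R(\varepsilon)$. For every sequence as above we thus have

$$
\liminf\frac{\mathcal L(u)-\mathcal L(\hat u)}{\delta^2}\ge Q(\varepsilon).\tag{15}
$$

*Step 3: proof of (i).* If quadratic growth fails, there are admissible pairs $(\xi^i,u^i)$ with $\|\Delta^i\|\to0$ and
$$J(u^i)-J(\hat u)<\delta_i^2/i,\qquad\delta_i=\|u^i-\hat u\|_1>0.$$
We drop the index. Since the endpoints agree, the left-hand side equals $\Gamma-R_1-R_2+(J-J_0)(u)$. By (12) and (13), we get first $\delta=O(\|\Delta\|)\to0$, and then
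$$\Gamma+(J-J_0)(u)=O(\delta^2).$$
Pass to a subsequence for which (14) holds. Since $\Delta(T)=0$, we have $\varepsilon\in V$.

Suppose that $b_j(\varepsilon)<0$. Then, for some $c'>0$, we have $\sigma_j\psi(\xi(t))\le-c'\delta$ whenever $|t-s_j|\le c'\sqrt\delta$. On this interval, $|u|\ge\frac12$ outside a set of measure at most $2\delta$. Hence $(J-J_0)(u)$ is at least a positive multiple of $\delta^{3/2}$, which is impossible. Thus $\varepsilon\in K$.

If $\varepsilon\ne0$, then (4) and (15) give $\liminf(J(u)-J(\hat u))/\delta^2>0$. If $\varepsilon=0$, then $\mathcal R(\varepsilon)=0$, and (12) gives the same conclusion. Both cases contradict the choice of the sequence.

*Step 4: proof of (ii).* Let $\varepsilon\in K$ satisfy $Q(\varepsilon)<0$. Since $DE(\hat\tau)$ is onto, there is a curve $\tau(\delta)=\hat\tau+\delta\varepsilon+O(\delta^2)$ in $\{E=x^f\}$. Near $s_j$, for small $\delta>0$,
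$$\sigma_j\psi(\xi_{\tau(\delta)}(t))=\sigma_j\hat\psi(t)+\delta b_j(\varepsilon)+O\big(\delta|t-s_j|+\delta^2\big)\ge c'(t-s_j)^2-c''\delta^2,$$
with positive constants $c'$ and $c''$. The negative part of this function is $O(\delta^2)$ and is supported on a set of length $O(\delta)$. Hence $J-J_0=O(\delta^3)$ along the curve, and
$$J(\tau(\delta))-J(\hat\tau)=\delta^2Q(\varepsilon)+o(\delta^2)<0.\qquad\square$$

### B Details on the Polynomials of Proposition 3.2

The nodes $X_k$ and $S_k$ are rational, have polynomial bit size, and are at least $\frac12$ apart. Hermite interpolation at these nodes takes polynomial time. It gives $D$ and $B$ satisfying (a) and (b).

To obtain (c), first choose $C$ by interpolation so that the corresponding function $q_0$ satisfies
$$q_0(X_k)=0,\qquad q_0'(X_k)=2\kappa_k(u_k-u_{k-1}),\qquad k=1,\dots,m.$$
The function $q_0$ is $C^1$ and polynomial on each arc. From its coefficients we compute a bound $L\geq1$, of polynomial bit size, for $|q_0|$ and $|q_0''|$ on the arcs. Put
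$$\Pi(x)=-\prod_{k=1}^m(x-X_k),\qquad \varrho=\min\Big(\frac18,\ \frac{\min_k\kappa_k}{L}\Big).$$
Since $m$ is even, $\Pi$ is positive on the bang arcs and negative on the others.

By Taylor's formula, $q_0$ has the sign of $\Pi$ within distance $\varrho$ of $X_1,\dots,X_m$. Elsewhere $|\Pi|\ge\varrho^m$. Adding $2L\varrho^{-3m}\Pi^3$ to $C$ therefore gives $q$ the sign of $\Pi$ on all of $[0,X_{m+1}]$. It does not alter the interpolation conditions, so (c) holds.

To obtain (d), first choose $P$ so that $\hat\Psi_0=P+B'\hat y$ satisfies
$$\hat\Psi_0(X_k)=1\quad(1\le k\le m),\qquad \hat\Psi_0(S_k)=\hat\Psi_0'(S_k)=0,\quad\hat\Psi_0''(S_k)=2\quad(k\text{ odd}).$$
Compute a bound $L_1\ge2$, on the arcs, for $|q|$, $|q'|$, and the absolute values of $\hat\Psi_0$ and its first three derivatives. Put $\varrho_1=1/(4L_1)$.

Within distance $\varrho_1$ of a switching position we have $\hat\Psi_0\ge\frac34$ and $|q|\le\frac14$. Within distance $\varrho_1$ of $S_k$ we have $\hat\Psi_0\ge\frac12(x-S_k)^2$. Elsewhere, the nonnegative polynomial
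$$\Lambda=\Pi^2\prod_{k\text{ odd}}(x-S_k)^2$$
is at least $\varrho_1^{3m}$. Add $3L_1\varrho_1^{-3m}\Lambda$ to $P$. This gives $\hat\Psi\ge2L_1>|q|$ outside those neighborhoods, preserves the values at the switching positions, and leaves a double zero at each $S_k$. Thus (d) holds.

All these polynomials have degree $O(m)$ and coefficients of polynomial bit size. $\square$
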